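# Rank-Weighted Learning with Convex Losses in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

## Summary

Rank-weighted learning minimizes a weighted average of the quantiles of a loss. It covers the expected loss and the conditional value at risk, as well as trimmed losses and the probability weighting of prospect theory. We determine its minimax rates for convex Lipschitz losses when the dimension is unrestricted. Among bounded weight functions, the rate is $n^{-1/2}$ exactly when larger losses never receive smaller weights. For every other weight function, learning remains possible, at a rate between $n^{-1/3}$ and $n^{-1/4}$. In that case the rate is $n^{-1/3}$ if the weights are Lipschitz or bounded away from zero, and $n^{-1/4}$ if the largest losses are trimmed. Every intermediate exponent occurs. Clipping the loss changes the rate for the ordinary expectation from $n^{-1/2}$ to $n^{-1/3}$. One estimator, which penalizes a chain of candidates in proportion to their empirical noise levels, attains all these slower rates without logarithmic factors.

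## 1. Introduction

We study how many observations are needed to minimize a rank-weighted average of a convex loss. For the unweighted average, the answer is a basic result of learning theory. If the loss is convex and Lipschitz on a bounded Euclidean set, stochastic gradient descent has excess risk of order $n^{-1/2}$ in every dimension. This holds although uniform convergence, and even empirical risk minimization, can fail when the dimension exceeds the sample size (Shalev-Shwartz et al., 2010; Feldman, 2016).

Many learning procedures weight the losses by rank. Some emphasize large losses to protect against poor outcomes. Others discard them to resist outliers (Rousseeuw, 1984; Hu et al., 2020), or emphasize both tails to imitate human preferences (Tversky & Kahneman, 1992; Leqi et al., 2019).

Two kinds of theory are available. When the weights increase with the loss, the criterion is a coherent risk measure (Acerbi, 2002) and the optimization problem stays convex. Dimension-free guarantees for coherent criteria include those of Levy et al. (2020) for the conditional value at risk and $\chi^2$ robustness, and of Jia et al. (2024) for semideviations. For general weights, convexity is lost. Khim et al. (2020), Lee et al. (2020) and Leqi et al. (2022) treated such criteria by uniform convergence. Their bounds involve the complexity of the loss class, and for general convex Lipschitz losses they give no guarantee once the dimension exceeds the sample size. These results leave open whether a noncoherent criterion can be learned independently of the dimension, and at what rate.

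We answer both questions. Every bounded weight function admits the rate $n^{-1/4}$, and this is optimal for trimmed means. A one-sided regularity condition on the weights improves the rate, up to $n^{-1/3}$. Every noncoherent weight function has a lower bound of order $n^{-1/3}$, however smooth it is. Thus no bounded weight function has a rate strictly between $n^{-1/2}$ and $n^{-1/3}$. The same analysis determines the rate for clipped convex losses.

The notation is as follows. The Euclidean norm is $\|\cdot\|$, and $a_+=\max(a,0)$. For a distribution $P$, the integral of $f$ is $Pf$, while $E$ denotes expectation over the sample. The letter $C$ denotes an absolute constant. The positive constants $c$, and those implicit in $\lesssim$ and $\asymp$, may depend on the criterion but not on $n$ or the dimension. Lower bounds are asserted for all sufficiently large $n$.

## 2. A chained selection algorithm

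Let $\xi_1,\ldots,\xi_n$ be independent observations from $P$, and let $\mathcal X$ be a nonempty closed convex subset of the unit ball of $\mathbb R^d$. The loss $\ell(x,\xi)\in[0,1]$ is convex and 1-Lipschitz in $x$. We assume that it is jointly measurable, with a measurable subgradient satisfying $\|\partial\ell(x,\xi)\|\le1$.

The criterion is specified by a measurable weight function $w:[0,1]\to[0,1]$, not almost everywhere zero, and a nondecreasing 1-Lipschitz link $\phi:[0,1]\to[0,1]$. Any bounded weight function can be rescaled to this range. Set $w(u)=0$ for $u>1$, and define
$$
g(p)=\int_0^p w(u)\,du,\qquad Z_x=\phi\{\ell(x,\xi)\},\qquad q_x(u)=\inf\{t\ge0:P(Z_x>t)\le u\}.
$$
The function $g$ is nondecreasing and 1-Lipschitz. The rank-weighted risk is
$$
R(x)=\int_0^1w(u)q_x(u)\,du=\int_0^1g\{P(Z_x>t)\}\,dt. \tag{1}
$$
Small $u$ corresponds to large losses, so the coherent case is that of the identity link and a nonincreasing $w$. Since $R$ is Lipschitz, it attains its minimum. The dimension-free minimax excess risk is
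$$
\mathcal E_n=\sup_{d,\mathcal X,\ell}\ \inf_{\hat x}\ \sup_P\Big\{E R(\hat x)-\min_{x\in\mathcal X}R(x)\Big\},
$$
where $\hat x$ ranges over possibly randomized estimators with values in $\mathcal X$.

The first step of the algorithm constructs finite sets of candidates. Suppose that $n\ge10$, and let $J_n$ be the largest integer with $8^{J_n}\le n$. Reserve disjoint blocks of observations of sizes $4^j$, for $j=0,\ldots,J_n$. This leaves $N\ge n/2$ observations, whose empirical distribution is denoted by $\hat P$.

Write the $j$th block as $\xi'_1,\ldots,\xi'_k$, with $k=4^j$. For each $b\in\{0,1\}^k$, start from a fixed $y_1\in\mathcal X$ and compute
$$
y_{i+1}=\Pi_{\mathcal X}\{y_i-2^{1-j}b_i\,\partial\ell(y_i,\xi'_i)\}\qquad(i=1,\ldots,k), \tag{2}
$$
where $\Pi_{\mathcal X}$ is the Euclidean projection. Let $\mathcal C_j$ be the set of the resulting averages $k^{-1}\sum_{i\le k}y_i$. It has at most $2^k$ elements, and approximates each fixed decision in the following one-sided sense.

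**Proposition 1.** *For each $x\in\mathcal X$ there is an element $\pi_j(x)\in\mathcal C_j$, depending measurably on $x$ and the $j$th block only, such that*
$$
E\,P(Z_{\pi_j(x)}-Z_x)_+\le2^{1-j}. \tag{3}
$$

The second step selects a chain $\mathbf x=(x_0,\ldots,x_J)$, where $0\le J\le J_n$ and $x_j\in\mathcal C_j$. For $0<t<1$, let $A_j(t)=\{Z_{x_j}>t\}$ and $A_{-1}(t)=\emptyset$. The noise level of the $j$th increment and its estimate are
$$
\sigma_j(t)=[P\{A_j(t)\triangle A_{j-1}(t)\}]^{1/2},\qquad
\hat\sigma_j(t)=[\hat P\{A_j(t)\triangle A_{j-1}(t)\}]^{1/2}.
$$
With $\lambda_j=2^{j+1}N^{-1/2}$, define the penalized tail probability
$$
\hat S_{\mathbf x}(t)=\hat P\{A_J(t)\}+\sum_{j=0}^J\{\lambda_j\hat\sigma_j(t)+2\lambda_j^2\}.
$$
The estimator $\hat x$ is the last element of a chain that minimizes
$$
\int_0^1g\{\hat S_{\mathbf x}(t)\}\,dt \tag{4}
$$
over all chains of all lengths. Ties are broken in a fixed order.

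The ingredients of this construction have several sources. Recursion (2) is online gradient descent (Zinkevich, 2003). Generating candidates by guessing the rounds in which an online learner updates is due to Ben-David et al. (2009). Hopkins et al. (2022) used random covers of this kind, followed by selection on fresh data, to reduce agnostic learning to realizable learning. Variance-dependent chaining and empirical variance penalties appear in Audibert & Bousquet (2007) and Maurer & Pontil (2009), respectively. A single cover leads to the rate $n^{-1/4}$. The faster rates require a chain whose increments have small variance wherever the weights matter, and (3) alone does not provide one.

## 3. Theoretical results

### 3.1. Analysis of the estimator

We begin with an oracle inequality in which the estimated noise levels are replaced by their population values.

**Theorem 1.** *Conditionally on the reserved blocks, the estimator defined by (4) satisfies*
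$$
E R(\hat x)\le\min_{\mathbf x}\bigg(\int_0^1g\Big[P\{A_J(t)\}+2\sum_{j=0}^J\lambda_j\sigma_j(t)\Big]dt+8\lambda_J^2\bigg)+\frac{60}{N^{1/2}}. \tag{5}
$$

The size of the right-hand side depends on how quickly the weights can rise from a value near zero. For $0\le s\le1$ and $K\ge1$, consider the condition
$$
w(v)\le K\{w(u)+(v-u)^s\}\qquad(0\le u<v\le1). \tag{6}
$$
Every weight function satisfies (6) with $s=0$ and $K=1$. It holds with exponent $s$ if $w$ is $s$-Hölder. It holds with $s=1$ if $w$ is bounded away from zero, whatever its discontinuities.

**Theorem 2.** *Under (6), for every link $\phi$ and all $d$, $\mathcal X$, $\ell$ and $P$,*
$$
E R(\hat x)-\min_{x\in\mathcal X}R(x)\le CK\,n^{-(1+s)/(4+2s)}. \tag{7}
$$
*In particular, the excess risk is always at most $Cn^{-1/4}$, and is at most $CKn^{-1/3}$ if $s=1$.*

The estimator uses neither $s$ nor $K$, so (7) holds simultaneously for all pairs that satisfy (6).

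The proof constructs a chain backwards from a minimizer $x^*$, applying Proposition 1 at each level. Its mechanism is simplest for weights bounded away from zero. The loss of $x_j$ exceeds that of $x^*$ by at most $O(2^{-j})$ in mean. It cannot fall below that of $x^*$ by much more, since $x_j$ would then have smaller risk than $x^*$. Optimality therefore turns the one-sided approximation into a two-sided one. The $j$th increment has variance $O(2^{-j})$ and entropy $O(4^j)$, so a chain ending at level $J$ has error $O(2^{-J}+2^{J/2}n^{-1/2})$. The best $J$ gives $n^{-1/3}$. A related use of one-sidedness to control variances occurs in the analysis of convex empirical risk minimization by Carmon et al. (2024).

### 3.2. Lower bounds

The next theorem shows that the exponents in (7) are optimal.

**Theorem 3.** (i) *Suppose that $\phi(z)=z$ and $w$ is not almost everywhere equal to a nonincreasing function. Then*
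$$
\mathcal E_n\ge cn^{-1/3}.
$$
*The same bound holds for every $w$ if $\phi(z)=\min(z,1/2)$.*

(ii) *Suppose that $\phi(z)=z$ and that, for some $s\in[0,1]$, $c_0>0$ and nonempty interval $(\alpha-h,\alpha+h)\subset(0,1)$,*
$$
w(u)=0\quad(\alpha-h<u<\alpha),\qquad w(u)\ge c_0(u-\alpha)^s\quad(\alpha<u<\alpha+h).
$$
*Then*
$$
\mathcal E_n\ge cn^{-(1+s)/(4+2s)}.
$$

The losses in these bounds are maxima of finitely many affine functions, in dimension $O(n^{2/3})$. They contain the functions that Feldman (2016) used to show that empirical risk minimization can overfit. In that construction a learner can avoid the difficult points by staying near the centre of the domain. We add a linear loss with mean zero, which a nonconvex criterion turns into a reward for leaving the centre. The resulting bounds apply to all estimators.

Theorems 2 and 3, with the convex case in Proposition 2 of Section 5, give the following classification.

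**Corollary 1.** *Let $\phi(z)=z$. If $w$ is almost everywhere equal to a nonincreasing function, then $\mathcal E_n\asymp n^{-1/2}$. Otherwise $n^{-1/3}\lesssim\mathcal E_n\lesssim n^{-1/4}$, and the following statements hold.*

(i) *If $w$ is Lipschitz or bounded away from zero, then $\mathcal E_n\asymp n^{-1/3}$.*

(ii) *If $w$ is a step function with finitely many steps, then $\mathcal E_n\asymp n^{-1/4}$ when a zero step precedes a positive step, and $\mathcal E_n\asymp n^{-1/3}$ otherwise.*

(iii) *If $w(u)=(u-\alpha)_+^s$ with $0<\alpha<1$ and $0<s\le1$, then $\mathcal E_n\asymp n^{-(1+s)/(4+2s)}$.*

In the first case of (ii), some zero step is immediately followed by a positive one, so Theorem 3(ii) applies with $s=0$. In the second case, $w$ is bounded away from zero on an initial interval and vanishes afterwards, so (6) holds with $s=1$. In (iii), condition (6) holds with $K=1$.

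## 4. Examples

*Example 1.* Let $\phi(z)=z$, and let $w$ be the indicator of $[\alpha,\beta)$. For $\alpha=0$, the criterion is a multiple of the conditional value at risk, and accuracy $\epsilon$ requires of order $\epsilon^{-2}$ observations. For $\alpha>0$, it is a multiple of a trimmed mean, the population version of the ranked range criterion of Hu et al. (2020). Then the required number is of order $\epsilon^{-4}$. Giving the largest losses any fixed positive weight smaller than one reduces this to $\epsilon^{-3}$. Replacing the jump at $\alpha$ by a linear taper has the same effect.

*Example 2.* Prospect theory uses an inverse S-shaped distortion $g$, whose derivative first decreases and then increases. For polynomial distortions of this shape, as in Leqi et al. (2019), $w$ is Lipschitz. With the identity link, the minimax rate is therefore $n^{-1/3}$.

*Example 3.* Let $w=1$ and $\phi(z)=\min(z,1/2)$. Then (1) is the expectation of a clipped convex loss, such as a ramp loss obtained from a multiclass hinge loss. If the loss is a Lipschitz function of one linear score with bounded features, the Rademacher contraction inequality gives the rate $n^{-1/2}$. For a maximum of arbitrarily many affine scores, Theorems 2 and 3(i) give the minimax rate $n^{-1/3}$.

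## 5. Discussion

Corollary 1 uses the following statement about the convex case. Its proof combines the representation of Rockafellar & Uryasev (2000) with standard stochastic gradient and two-point arguments, and we include it for completeness.

**Proposition 2.** *If $\phi(z)=z$ and $w$ is nonincreasing, then $\mathcal E_n\asymp n^{-1/2}$.*

Our results concern sample size. Direct minimization of (4) examines $\exp\{O(n^{2/3})\}$ chains, although this number does not depend on the dimension. The lower bounds allow unlimited computation, but require a decision in $\mathcal X$. They do not address prediction rules outside the model.

Some cases remain undetermined. Unbounded weights and single quantiles are excluded. For a bounded weight that decreases to zero at an isolated point and then jumps upwards, Corollary 1 gives a range for the rate but not its exact value. For $w=1$ and a smooth nonconvex link, Theorem 2 gives the upper bound $n^{-1/3}$, and we do not know whether it is sharp.

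## Appendix

The proofs are given in the order Proposition 1, Theorems 1, 2 and 3, and Proposition 2.

*Proof of Proposition 1.* Let $k=4^j$, $\gamma=2^{1-j}$ and $\psi(y,\xi)=\{\ell(y,\xi)-\ell(x,\xi)\}_+$. In (2), choose recursively $b_i=1$ if $\psi(y_i,\xi'_i)>0$, and $b_i=0$ otherwise. Let $\pi_j(x)$ be the resulting average. Convexity of the loss and the contraction property of the projection give
$$
\psi(y_i,\xi'_i)\le b_i\langle\partial\ell(y_i,\xi'_i),y_i-x\rangle
\le\frac{\|y_i-x\|^2-\|y_{i+1}-x\|^2}{2\gamma}+\frac\gamma2 .
$$
Since $\|y_1-x\|\le2$, the sum over $i$ is at most $2/\gamma+k\gamma/2=2^{j+1}$. The point $y_i$ is independent of $\xi'_i$, and $\psi$ is convex in $y$. Hence
$$
E\,P\psi\{\pi_j(x),\cdot\}\le k^{-1}\sum_{i=1}^kE\psi(y_i,\xi'_i)\le2^{1-j}.
$$
Finally, $\{\phi(a)-\phi(a')\}_+\le(a-a')_+$, which yields (3). $\square$

*Proof of Theorem 1.* We condition on the blocks throughout. Let $f$ be a fixed function with values in $\{-1,0,1\}$, and put $\sigma^2=P|f|$ and $\hat\sigma^2=\hat P|f|$. Let $a(f)$ be the smallest $a\ge0$ for which
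$$
\max\{|(\hat P-P)f|,\ |\hat\sigma^2-\sigma^2|\}\le\sigma a+a^2/3. \tag{A1}
$$
The left-hand side is at most 2, so $a(f)\le3$.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, §2.8). An average of $N$ independent, identically distributed centred variables, bounded in absolute value by 2 and with variance at most $\sigma^2$, exceeds $\sigma(2u/N)^{1/2}+2u/(3N)$ in absolute value with probability at most $2e^{-u}$. Applied to $f$ and $|f|$, it gives
$$
\operatorname{pr}\{a(f)>a\}\le4\exp(-Na^2/2).
$$
Inequality (A1) implies $\hat\sigma\le\sigma+a$ and $(\sigma-a/2)^2\le\hat\sigma^2+7a^2/12$. Thus $\sigma\le\hat\sigma+3a/2$, and for all $a\ge a(f)$,
$$
|(\hat P-P)f|\le\hat\sigma a+2a^2,\qquad\hat\sigma\le\sigma+a. \tag{A2}
$$

Fix $t$. As the chain varies, $f_j=1_{A_j(t)}-1_{A_{j-1}(t)}$ ranges over at most $2^{4^j+4^{j-1}}\le\exp(4^j)$ functions. Let $a_j(t)$ be the maximum of $a(f_j)$ over these functions, and set
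$$
\rho_j(t)=\{a_j(t)-\lambda_j\}_+,\qquad\rho(t)=\sum_{j=0}^{J_n}\rho_j(t).
$$
Since $N\lambda_j^2/2=2\cdot4^j$, the union bound gives $\operatorname{pr}\{\rho_j(t)>y\}\le4\exp(-4^j-Ny^2/2)$ for $y\ge0$. Integrating,
$$
E\rho(t)\le4\Big(\frac{\pi}{2N}\Big)^{1/2}\sum_{j\ge0}\exp(-4^j)\le2N^{-1/2}. \tag{A3}
$$

We have $\lambda_j\le2$, $a_j\le\lambda_j+\rho_j$ and $a_j^2\le\lambda_j^2+6\rho_j$. Therefore (A2) gives, simultaneously for all chains,
$$
|(\hat P-P)f_j|\le\lambda_j\hat\sigma_j+2\lambda_j^2+13\rho_j,\qquad
\lambda_j\hat\sigma_j\le\lambda_j\sigma_j+\lambda_j^2+2\rho_j.
$$
Since $\sum_{j\le J}f_j=1_{A_J(t)}$ and $\sum_{j\le J}\lambda_j^2\le4\lambda_J^2/3$,
$$
P\{A_J(t)\}-13\rho(t)\le\hat S_{\mathbf x}(t)\le P\{A_J(t)\}+2\sum_{j=0}^J\lambda_j\sigma_j(t)+8\lambda_J^2+17\rho(t).
$$
Apply the left inequality to the selected chain and the right inequality to any competitor. Because $g$ is nondecreasing and 1-Lipschitz, and the selected chain minimizes (4), $R(\hat x)$ is at most the minimum in (5) plus $30\int_0^1\rho(t)\,dt$. The result follows from (A3). $\square$

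The following lemma is the only place where (6) is used. We adopt the convention $0^0=1$.

**Lemma 1.** *Assume (6). Let $0\le m\le p\le1$ and $e>0$, and put $\Delta=g(p)-g(p-m)$ and $W=\sup_{p<v\le p+e}w(v)$. Then*
$$
m^{1/2}W\le2K\Delta^{s/(1+s)}+Ke^s.
$$

*Proof of Lemma 1.* The claim is immediate if $s=0$ or $m=0$. Otherwise take $0<\tau\le m$. Condition (6) also holds for $v>1$, where $w(v)=0$. Averaging it over $u\in(p-\tau,p)$ gives
$$
W\le K(\Delta/\tau+\tau^s+e^s).
$$
If $\Delta=0$, let $\tau\to0$. If $0<\Delta\le m^{1+s}$, take $\tau=\Delta^{1/(1+s)}$. In both cases the claim follows from $m\le1$.

If $\Delta>m^{1+s}$, take $\tau=m$. Since $m^s\le\Delta/m$ and $W\le1$,
$$
W\le\min(1,2K\Delta/m)+Ke^s\le(2K\Delta/m)^{1/2}+Ke^s.
$$
The claim follows because $K\ge1$, $\Delta\le1$ and $s/(1+s)\le1/2$. $\square$

*Proof of Theorem 2.* Fix $J\le J_n$ and a minimizer $x^*$ of $R$. Define
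$$
x_{J+1}=x^*,\qquad x_j=\pi_j(x_{j+1})\quad(j=J,\ldots,0).
$$
The point $x_{j+1}$ depends only on the blocks with index greater than $j$, so Proposition 1 applies conditionally on it. Write $Z_j=Z_{x_j}$ and $Y_j=\min(Z_j,\ldots,Z_{J+1})$, with $Y_{-1}=Z_{-1}=0$. Then
$$
Y_{-1}\le Y_0\le\cdots\le Y_J\le Z_{x^*},\qquad0\le Z_j-Y_j\le\sum_{i=j}^J(Z_i-Z_{i+1})_+ .
$$
For $r_j(t)=P(Y_j\le t<Z_j)$, we have $r_{-1}=0$ and, by (3),
$$
E\int_0^1r_j(t)\,dt=E\,P(Z_j-Y_j)\le2^{2-j}\qquad(0\le j\le J). \tag{A4}
$$

Next define
$$
p(t)=P(Z_{x^*}>t),\qquad m_j(t)=p(t)-P(Y_{j-1}>t),\qquad\Delta_j(t)=g\{p(t)\}-g\{p(t)-m_j(t)\}.
$$
Both $m_j$ and $\Delta_j$ are nonnegative. For $j\ge1$, the inequality $R(x^*)\le R(x_{j-1})$ implies
$$
\int_0^1\Delta_j(t)\,dt\le\int_0^1\big[g\{P(Z_{j-1}>t)\}-g\{P(Y_{j-1}>t)\}\big]dt\le\int_0^1r_{j-1}(t)\,dt.
$$
Together with $\Delta_0\le1$, this gives
$$
E\int_0^1\Delta_j(t)\,dt\le2^{3-j}\qquad(0\le j\le J). \tag{A5}
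$$

Outside the events defining $r_j(t)$ and $r_{j-1}(t)$, the indicators of $A_j(t)$ and $A_{j-1}(t)$ can differ only if $Y_{j-1}\le t<Y_j$. This event has probability at most $m_j(t)$. Suppressing $t$, we obtain
$$
\sigma_j^2\le m_j+r_j+r_{j-1},\qquad P(A_J)\le p+r_J.
$$
Let $e=2\sum_{j\le J}\lambda_jm_j^{1/2}$, so that $e\le4\lambda_J$. For the chain $(x_0,\ldots,x_J)$, the integrand in (5) is at most
$$
g(p+e)+r_J+2\sum_{j=0}^J\lambda_j(r_j+r_{j-1})^{1/2}. \tag{A6}
$$
If $e>0$, then $g(p+e)-g(p)\le eW=2\sum_j\lambda_jm_j^{1/2}W$, with $W$ as in Lemma 1. Applying that lemma to each $m_j$,
$$
g(p+e)-g(p)\le4K\sum_{j=0}^J\lambda_j\Delta_j^{s/(1+s)}+K(4\lambda_J)^{1+s}. \tag{A7}
$$
This also holds if $e=0$.

Insert (A6) and (A7) in (5), and take expectations over the blocks. By (A4), (A5) and Jensen's inequality,
$$
\begin{aligned}
E R(\hat x)-R(x^*)
&\le CK\Big[2^{-J}+n^{-1/2}\sum_{j=0}^J\{2^{j/2}+2^{j/(1+s)}\}+\lambda_J^{1+s}+\lambda_J^2\Big]\\
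&\le CK\big\{2^{-J}+n^{-1/2}2^{J/(1+s)}+(2^Jn^{-1/2})^{1+s}\big\}.
\end{aligned}
$$
The second line uses $1/(1+s)\ge1/2$ and $\lambda_J\le2$. Choose the largest $J$ with $2^J\le n^{(1+s)/(4+2s)}$. The exponent is at most $1/3$, so $J\le J_n$. Each of the last three terms is then at most $2n^{-(1+s)/(4+2s)}$, which proves (7). $\square$

*Proof of Theorem 3.* Both parts use the same domain. Give $\mathbb R^d$ the inner product $\langle x,y\rangle=d^{-1}\sum_ix_iy_i$, which is the usual one after rescaling. Let $V\subset\{-1,1\}^d$ be maximal subject to $\langle u,v\rangle\le1/2$ for distinct $u,v\in V$. By Hoeffding's inequality, each element excludes at most a fraction $e^{-d/8}$ of the cube, so $|V|\ge e^{d/8}$. Let $\mathcal X$ be the convex hull of $V$. For $U\subset V$, set
$$
f_U(x)=\tfrac12\max_{u\in U}(\langle u,x\rangle-1/2)_+,\qquad f_\emptyset=0,\qquad\delta=\tfrac12d^{-1/2}.
$$
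Both $f_U$ and $x\mapsto\pm\delta x_i$ are convex and $1/2$-Lipschitz. Moreover, $0\le f_U\le1/4$ on $\mathcal X$, and $f_U(v)=0$ for $v\in V\setminus U$. Throughout, $d$ is large enough that $\delta<1/4$, and $(I,\zeta)$ is uniform on $\{1,\ldots,d\}\times\{-1,1\}$.

Let $v(x)$ maximize $\langle v,x\rangle$ over $V$, with ties broken in a fixed order. Call $x$ central if this maximum is at most $3/4$. Since $x$ is a convex combination of elements of $V$, a central $x$ has $\|x\|^2\le3/4$. With $\nu_x(t)=d^{-1}\#\{i:|x_i|>t\}$, we therefore have
$$
\begin{cases}
\nu_x(t)\le25/27\ \text{ for }t\ge0.9, & \text{if }x\text{ is central},\\
f_U(x)>1/8\ \text{ whenever }v(x)\in U, & \text{otherwise}.
\end{cases} \tag{A8}
$$

We shall construct distributions $P_0$ and $P_v$, $v\in V$, such that the risk $R_v$ under $P_v$ satisfies
$$
R_v(x)-R_v(v)\ge c\delta\quad\text{if }v(x)\ne v,\qquad
P_0\Big(\frac{dP_v}{dP_0}\Big)^2\le1+\frac d{16n}. \tag{A9}
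$$
For any estimator, two applications of the Cauchy–Schwarz inequality then give
$$
\frac1{|V|}\sum_{v\in V}P_v^n\{v(\hat x)=v\}
\le\frac{e^{d/32}}{|V|}\sum_{v\in V}\big[P_0^n\{v(\hat x)=v\}\big]^{1/2}
\le\frac{e^{d/32}}{|V|^{1/2}}\le e^{-d/32}.
$$
Thus (A9) implies $\mathcal E_n\ge c\delta/2$ for large $d$.

(i) First let $\phi(z)=z$. By assumption, $g$ is not concave on $[0,1]$. Let $\beta=\min\{p:g(p)=g(1)\}$. Then $g$ is not concave on $[0,\beta)$, since it is continuous, nondecreasing and constant beyond $\beta$. Hence there are $0\le p_1<p_2<\beta$ with $2g\{(p_1+p_2)/2\}<g(p_1)+g(p_2)$. Since $g$ is absolutely continuous and $g(p_2)<g(1)$, there is $p_3\in(p_2,1)$ with $g'(p_3)>0$. Put
$$
G(a)=\{g(p_2)-g(p_2-a)\}-\{g(p_1+a)-g(p_1)\}.
$$
If instead $\phi(z)=\min(z,1/2)$, take $p_1=0$ and $p_2=p_3\in(0,1)$ with $g'(p_3)>0$, and put $G(a)=g(p_2)-g(p_2-a)$.

In both cases, $G$ is continuous, vanishes at zero and has a positive maximum on $[0,(p_2-p_1)/2]$. Let $a_*>0$ be its smallest maximizer on this interval. Take $d=\lceil n^{2/3}\rceil$ and $\epsilon=d/(16n)$, so that $\epsilon\asymp\delta\asymp n^{-1/3}$. For large $n$, let an observation specify the loss
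$$
\ell(x,\xi)=
\begin{cases}
1 & \text{with probability }p_1,\\
1/2+\delta\zeta x_I & \text{with probability }2a_*,\\
1/2 & \text{with probability }p_2-p_1-2a_*,\\
1/4 & \text{with probability }p_3-p_2,\\
f_U(x) & \text{with probability }\epsilon,\\
0 & \text{with probability }1-p_3-\epsilon.
\end{cases}
$$
The set $U$ is observed only in the fifth case. It is uniform over the subsets of $V$ under $P_0$, and over the subsets of $V\setminus\{v\}$ under $P_v$. Therefore $P_0(dP_v/dP_0)^2=1+\epsilon$, as (A9) requires.

For almost every $t\in(0,1)$, the loss exceeds $1/2+\delta t$ with probability $p_1+a_*\nu_x(t)$, and exceeds $1/2-\delta t$ with probability $p_2-a_*\nu_x(t)$. For either link, (1) gives
$$
R_v(x)=\bar R-\delta\int_0^1G\{a_*\nu_x(t)\}\,dt
+\int_0^{1/4}\big(g[p_3+\epsilon\operatorname{pr}_v\{f_U(x)>t\}]-g(p_3)\big)\,dt, \tag{A10}
$$
where $\bar R$ does not depend on $x$, and $\operatorname{pr}_v$ is the law of $U$. At $x=v$, the second and third terms attain their smallest possible values, $-\delta G(a_*)$ and zero.

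If $x$ is central, (A8) shows that the second term exceeds its minimum by at least
$$
\frac\delta{10}\Big\{G(a_*)-\max_{0\le a\le25a_*/27}G(a)\Big\}.
$$
The expression in braces is a positive constant, by the choice of $a_*$. If $x$ is not central and $v(x)\ne v$, then $v(x)\in U$ with probability $1/2$. The third term in (A10) is then at least $\{g(p_3+\epsilon/2)-g(p_3)\}/8\ge c\epsilon$ for large $n$. This establishes (A9) and part (i).

(ii) Put $H(a)=g(\alpha+2ha)-g(\alpha)$ for $|a|\le1/2$. For some $c_1>0$,
$$
H(a)=0\quad(a\le0),\qquad c_1a^{1+s}\le H(a)\le a\quad(a\ge0).
$$
Set
$$
\kappa=\min\Big\{\frac{H(1/27)}{20},\frac{c_1}{16},\frac14\Big\},\qquad
d=\big\lceil(64n/\kappa)^{(1+s)/(2+s)}\big\rceil,\qquad\epsilon=\delta^{1/(1+s)},
$$
and take $n$ large enough that $\kappa+2\epsilon\le1/2$. The loss is 1 with probability $\alpha-h$ and 0 with probability $1-\alpha-h$. With the remaining probability $2h$, we observe $(I,\zeta,U)$ and the loss is
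$$
L(x)=1/2+\delta\zeta x_I+f_U(x).
$$
Under $P_0$, given $(I,\zeta)$, the elements $u\in V$ enter $U$ independently. The probability of entry is $1-\kappa$ if $\zeta u_I=1$, and $\kappa+2\epsilon$ if $\zeta u_I=-1$. The distribution $P_v$ is the same, except that the latter probability is $\kappa$ for $u=v$. Thus
$$
P_0\Big(\frac{dP_v}{dP_0}\Big)^2-1=\frac{h(2\epsilon)^2}{(\kappa+2\epsilon)(1-\kappa-2\epsilon)}
\le\frac{4\epsilon^2}\kappa\le\frac{4d^{-1/(1+s)}}\kappa\le\frac d{16n}.
$$

Let $\operatorname{pr}_v$ denote the law of $(I,\zeta,U)$ under $P_v$. Then $\operatorname{pr}_v(v\in U)=1/2$, while $\operatorname{pr}_v(u\in U)=1/2+\epsilon$ for $u\ne v$. Since $L(x)\ge1/2-\delta$, formula (1) gives
$$
R_v(x)=\bar R+\int_{1/2-\delta}^1H\big[\operatorname{pr}_v\{L(x)>t\}-1/2\big]\,dt
$$
for a constant $\bar R$. The integrand is nonnegative. We bound it in three cases.

At $x=v$, the event $L(v)>t$ implies that $\zeta v_I=1$ or $v\in U$, which has probability $1/2+\kappa/2$. If $t\ge1/2+\delta$, it implies $v\in U$, and the integrand vanishes. Hence
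$$
R_v(v)\le\bar R+2\delta H(\kappa/2)\le\bar R+\kappa\delta.
$$

If $x$ is central and $t<1/2-0.9\delta$, then $L(x)\le t$ requires $\zeta x_I<-0.9$. By (A8), this has probability at most $25/54=1/2-1/27$. Hence
$$
R_v(x)\ge\bar R+\delta H(1/27)/10\ge\bar R+2\kappa\delta.
$$

If $x$ is not central and $v(x)\ne v$, then (A8) gives $L(x)>1/2-\delta+1/8$ with probability at least $1/2+\epsilon$. Hence
$$
R_v(x)\ge\bar R+H(\epsilon)/8\ge\bar R+c_1\delta/8\ge\bar R+2\kappa\delta.
$$

These inequalities prove (A9). Since $\delta\asymp n^{-(1+s)/(4+2s)}$, part (ii) follows. $\square$

*Proof of Proposition 2.* There is a measure $\mu$ on $(0,1]$, of mass at most one, with $w(u)=\mu\{(u,1]\}$ almost everywhere. The identity $\int_0^\alpha q_x(u)\,du=\min_{0\le t\le1}\{\alpha t+P(Z_x-t)_+\}$, whose minimum is attained at $q_x(\alpha)$, gives
$$
R(x)=\min_\eta PF(x,\eta,\cdot),\qquad
F(x,\eta,\xi)=\int\big[\alpha\eta(\alpha)+\{\ell(x,\xi)-\eta(\alpha)\}_+\big]\,\mu(d\alpha),
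$$
where $\eta$ ranges over $[0,1]$-valued elements of $L_2(\mu)$. The function $F$ is convex in $(x,\eta)$, with subgradients of norm at most $2^{1/2}$ in $\mathbb R^d\times L_2(\mu)$. Its domain has diameter at most $5^{1/2}$. The gradient calculation in the proof of Proposition 1, applied to $F$ with every $b_i=1$ and step size $n^{-1/2}$, yields averaged iterates satisfying
$$
E R(\bar x)\le E\,PF(\bar x,\bar\eta,\cdot)\le\min_xR(x)+Cn^{-1/2}.
$$

For the lower bound, choose $p_0\in(0,1)$ with $g'(p_0)>0$, and let $\mathcal X=[-1,1]$. Let the loss be $3/4+\{g(1)-g(p_0)\}x/4$ with probability $p$, and $1/4-g(p_0)x/4$ otherwise. The first value is never below the second, so $R$ is affine with slope $g(1)\{g(p)-g(p_0)\}/4$. For $p=p_0\pm n^{-1/2}$, the slopes have opposite signs and magnitudes at least $cn^{-1/2}$. The two sample distributions have bounded Kullback–Leibler divergence, so their total variation distance is bounded away from one. Under one of them, any estimator therefore fails to have the optimal sign with probability bounded away from zero. Its expected excess risk is at least $cn^{-1/2}$. $\square$

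## References

Acerbi, C. (2002). Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking & Finance* **26**, 1505–1518.

Audibert, J.-Y. & Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research* **8**, 863–889.

Ben-David, S., Pál, D. & Shalev-Shwartz, S. (2009). Agnostic online learning. In *Conference on Learning Theory*.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carmon, D., Livni, R. & Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. In *Artificial Intelligence and Statistics*.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *Advances in Neural Information Processing Systems*.

Hopkins, M., Kane, D. M., Lovett, S. & Mahajan, G. (2022). Realizable learning is all you need. In *Conference on Learning Theory*.

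Hu, S., Ying, Y., Wang, X. & Lyu, S. (2020). Learning by minimizing the sum of ranked range. In *Advances in Neural Information Processing Systems*.

Jia, Z., Lan, G. & Zhang, Z. (2024). Nearly optimal $L_p$ risk minimization. arXiv:2407.15368.

Khim, J., Leqi, L., Prasad, A. & Ravikumar, P. (2020). Uniform convergence of rank-weighted learning. In *International Conference on Machine Learning*.

Lee, J., Park, S. & Shin, J. (2020). Learning bounds for risk-sensitive learning. In *Advances in Neural Information Processing Systems*.

Leqi, L., Huang, A., Lipton, Z. C. & Azizzadenesheli, K. (2022). Supervised learning with general risk functionals. In *International Conference on Machine Learning*.

Leqi, L., Prasad, A. & Ravikumar, P. (2019). On human-aligned risk minimization. In *Advances in Neural Information Processing Systems*.

Levy, D., Carmon, Y., Duchi, J. C. & Sidford, A. (2020). Large-scale methods for distributionally robust optimization. In *Advances in Neural Information Processing Systems*. arXiv:2010.05893.

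Maurer, A. & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Conference on Learning Theory*.

Rockafellar, R. T. & Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* **2**, 21–41.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association* **79**, 871–880.

Shalev-Shwartz, S., Shamir, O., Srebro, N. & Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research* **11**, 2635–2670.

Tversky, A. & Kahneman, D. (1992). Advances in prospect theory: cumulative representation of uncertainty. *Journal of Risk and Uncertainty* **5**, 297–323.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*.
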